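# Exact limits of graph enrichment and edge detection in joint sparse Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene regulation networks are often inferred from several conditions at once with Gaussian graphical models (GGMs), and then compared with curated pathways through receiver operating characteristic (ROC) curves. We determine how much evidence about a pathway such data can supply. We assume that the conditions are independent and that at most $s$ of the $p$ genes lie outside the pathway and are joined to it in some condition. For any hypothesis on the partial correlations within the pathway, we construct by exhaustive search a p-value that is valid in finite samples, with no condition on eigenvalues. At vanishing significance levels it attains the sharp minimax detection boundary, provided that the numbers of conditions and pathway genes are fixed, $s=p^{o(1)}$, and $s$ is small relative to each sample size $n_t$. In the same setting we find the minimax ROC curve of an edge with Fisher-transformed partial correlations $z_t$. It is the curve of a two-gene problem in which the largest $|z_t|$ are clipped until $\sum_t n_t|z_t|$ has fallen by $(2+o(1))s\log p$. For weak edges in well-conditioned networks of bounded degree $d$, with false edges counted over the whole genome and $\log p\ll n_t=p^{o(1)}$, the amount is $(d-1+o(1))\log p$.

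**Keywords:** Gaussian graphical models; graph enrichment; joint sparsity; minimax testing; pathways; ROC curve

## 1 Introduction

Expression studies measure many thousands of genes on few subjects, often in several tissues or conditions. GGMs are attractive for such data because they separate direct from indirect association. Guo et al. (2011) and Danaher et al. (2014) estimated several GGMs together by penalized likelihood. Chun, Zhang and Zhao (2015) proposed a class of concave penalties on $\sum_t|\omega^t_{j,j'}|$, the total size of a precision matrix entry across conditions. In their application, they fitted 277 pathways one at a time and scored each by the area under its ROC curve (AUC). They pointed out that these scores ignore random error, and left open the choice of a measure on which a graph enrichment study could rest.

The main obstacle is the set of genes outside the pathway. A few of them may create or cancel an association inside it, while being too weakly connected to be found among thousands of candidates. Ren et al. (2015) showed that this adds a term of order $s\log p/n$ to the minimax error for one entry of a precision matrix with sparsity $s$, when the eigenvalues are bounded and $s\log p\le cn$. Cai and Guo (2017) obtained the analogous rate in regression. Ren et al. (2019) tested an edge across several networks, and Neykov et al. (2019) tested properties of a graph, with samples large enough for this term to be negligible. Since the term is known only up to constants, these results do not determine the power of the best test when it matters.

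We identify the term exactly, for a whole pathway and several conditions. Two values of the pathway's parameters can be confused when their relative log-eigenvalues satisfy an $\ell_1$ bound that allows $\log p$ units of log likelihood per outside neighbor. This allowance is shared by all conditions. What remains of the Kullback–Leibler divergence from a null hypothesis after the allowance is spent is our measure of enrichment. For fixed numbers of conditions and pathway genes, $s=p^{o(1)}$ and $s=o(n_t)$, it gives the sharp detection boundary for every hypothesis. No eigenvalue or incoherence condition is used, and $n_t$ may be smaller than $s\log p$. As far as we know, the resulting ROC curves are new even for a single condition.

Several of our tools have earlier sources. Verzelen and Villers (2009) and Misra et al. (2020) avoided eigenvalue conditions by searching over subsets of genes. Our test considers all subsets that fit the data, in the spirit of Berger and Boos (1994) and Ferrari and Yang (2015). The lower bound iterates the soft covering argument of Wyner (1975) and Hayashi (2006). Comparisons of information with $\log p$ per hidden variable appear for a single response in Verzelen (2012) and Reeves et al. (2019), and for matching problems in Dai et al. (2023) and Wang and Hu (2026).

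Section 2 defines the measure and the test, and states their validity and optimality. Section 3 gives the ROC curves, and Section 4 concludes.

## 2 Graph enrichment with joint sparsity

We first describe the testing problem, and then introduce the measure and the test.

### 2.1 Pathways in multiple GGMs

For $t=1,\dots,T$, we observe $n_t$ vectors from $N_p(0,(\Omega^t)^{-1})$, all independent. We call $(\Omega^1,\dots,\Omega^T)$ a network. Its combined graph joins $j$ and $j'$ if $\omega^t_{j,j'}\ne0$ for some $t$.

A pathway is a given set $R$ of $m$ genes. An *outside neighbor* is a gene not in $R$ that is joined to $R$ in the combined graph. Let $\mathcal G_s$ be the set of networks with at most $s$ outside neighbors. The graph among the outside genes is unrestricted. Throughout, $s\ge1$, $p\ge\max(8,m+s)$ and $n_t>2s+m$.

The parameter of interest is $C=(C^1,\dots,C^T)$, where $C^t=(\Omega^t_{R,R})^{-1}$ is the covariance of the pathway given all other genes. It determines the edges and partial correlations within $R$. Write $\mathcal G_s(C)$ for the networks in $\mathcal G_s$ with parameter $C$.

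A null hypothesis is any nonempty set $\mathcal H$ of values of $C$. For example, it may state that at most half of the curated edges are present. It may also state that ranking the pairs in $R$ by their summed absolute partial correlations gives an AUC of at most $1/2$ against the curated graph. A test $\phi$ has level $\alpha$ if $E\phi\le\alpha$ on $\mathcal G_s(C_0)$ for all $C_0\in\mathcal H$. The minimax power is

$$\beta(\alpha,C)=\sup_{\phi\text{ of level }\alpha}\ \inf_{\mathcal G_s(C)}E\phi .$$

### 2.2 A measure of enrichment

Any two parameters $C$ and $\tilde C$ can be written as

$$C^t=A_tA_t^\top,\qquad \tilde C^t=A_t\,\mathrm{diag}(e^{x_{t,1}},\dots,e^{x_{t,m}})A_t^\top ,$$

with $x_{t,1}\ge\dots\ge x_{t,m}$. We call the $x_{t,l}$ the *log-ratios* of $\tilde C$ to $C$. With $h(x)=e^x-1-x$, the Kullback–Leibler divergence between Gaussian samples of sizes $n_t$ with these covariances is

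$$K(\tilde C,C)=\sum_{t,l}\frac{n_t}{2}h(x_{t,l}).$$

Write $x^\pm=\max(\pm x,0)$. For $b\ge0$, let $\mathcal N_b(C)$ consist of those $\tilde C$ that have, in each condition, at most $s$ positive and at most $s$ negative log-ratios, and that satisfy

$$\sum_{t,l}\frac{n_t}{2}x_{t,l}^+\le sb,\qquad \sum_{t,l}\frac{n_t}{2}x_{t,l}^-\le sb. \tag{1}$$

The first bound describes the inflation of the residual covariance when $s$ true neighbors are missed. The second describes its deflation when $s$ spurious neighbors are fitted. Our measure of enrichment is

$$D_b(C)=\inf\{K(\tilde C,C_0):\ \tilde C\in\mathcal N_b(C),\ C_0\in\mathcal H\},$$

with $b$ close to $\log p$. It has a closed form when the hypothesis separates the pathway into two parts, such as a regulator and its curated targets.

**Proposition 1.** *Partition $R$ into $R_1$ and $R_2$, with $1\le|R_1|\le\min(|R_2|,s)$. Let $\mathcal H$ state that no edge joins $R_1$ to $R_2$ in any condition. Let $\tanh z_{t,l}$ be the canonical correlations between $R_1$ and $R_2$ under $C^t$. Then*

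$$D_b(C)=\sum_{t,l}n_t\log\cosh\min(z_{t,l},\tau),$$

*where $\tau$ is the smallest nonnegative number with $\sum_{t,l}n_t(z_{t,l}-\tau)^+\le2sb$.*

All proofs are in the Appendix. By the proposition, $D_b(C)>0$ exactly when $\sum_{t,l}n_tz_{t,l}>2sb$. This sum is Wyner's common information between the two parts, given the other genes. A related water-filling formula appears in Sula and Gastpar (2022).

### 2.3 Algorithm

For a set $S$ of outside genes, let $W^t_S$ be the $m\times m$ matrix of residual sums of squares and products from regressing $R$ on $S$ in condition $t$. Put $\hat C^t_S=W^t_S/(n_t-s)$. The gain in log likelihood from adding a set $U$ is

$$G(U\mid S)=\sum_t\frac{n_t}{2}\log\frac{\det W_S^t}{\det W^t_{S\cup U}}.$$

Define

$$\kappa=\Big(1-\frac1{\log p}\Big)\min_t\Big(1-\frac{2s+m}{n_t}\Big),\qquad \lambda=\frac{\log p+(mT+1)\log\log p}{\kappa}.$$

The p-value is computed as follows.

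1. For each set $S$ of $s$ outside genes, compute the misfit
$$M(S)=\max_{U}\{G(U\mid S)-\lambda|U|\},$$
where $U$ ranges over sets of at most $s$ further outside genes, including the empty set.
2. Compute
$$\Lambda=\min_{|S|=s}\Big\{\inf_{C_0\in\mathcal H}K(\hat C_S,C_0)+M(S)\Big\}.$$
3. Report $\hat P=\bar F(\Lambda)$, where $\bar F(u)=\Pr(K_0+M_0\ge u)$.

Here $K_0=K(\hat C,I)$, where the $(n_t-s)\hat C^t$ are independent standard Wishart matrices with $n_t-s$ degrees of freedom. The variable $M_0\ge0$ is independent of $K_0$, with $\Pr(M_0>v)=2e^{-\kappa v}/\log p$ for $v\ge0$.

The penalty charges a gene once, however many conditions it acts in, and this is where joint sparsity enters. The search involves $O(p^{2s})$ pairs of sets.

### 2.4 Validity and optimality

The first two results hold in finite samples.

**Theorem 1.** *For every $\mathcal H$, every network in $\mathcal G_s$ whose parameter lies in $\mathcal H$, and every $\alpha\in(0,1)$, we have $\Pr(\hat P\le\alpha)\le\alpha$.*

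**Theorem 2.** *Let $N=\lfloor(p-m)/s\rfloor$, $0<\varepsilon<1$ and $\tilde C\in\mathcal N_{(1-\varepsilon)\log N}(C)$. There are priors on $\mathcal G_s(C)$ and $\mathcal G_s(\tilde C)$ under which the laws of the data differ in total variation by at most $2s\varepsilon^{-1/2}N^{-\varepsilon^2/8}$.*

For the asymptotic results we impose two regularity conditions.

1. The numbers $m$ and $T$ are fixed, and $p\to\infty$.
2. We have $\log s=o(\log p)$, and $s=o(n_t)$ for every $t$.

These imply $\kappa\to1$ and $\lambda=(1+o(1))\log p$. Both $\mathcal H$ and $C$ may vary with $p$.

**Theorem 3.** *Assume conditions 1 and 2, and fix $0<\varepsilon<1$.*

*(a) If $\alpha\to0$ and $D_{(1+\varepsilon)\log p}(C)\ge(1+\varepsilon)\log(1/\alpha)$, then $\Pr(\hat P\le\alpha)\to1$ uniformly over $\mathcal G_s(C)$.*

*(b) If $\alpha\to0$ and $D_{(1-\varepsilon)\log p}(C)\le(1-\varepsilon)\log(1/\alpha)$, then $\beta(\alpha,C)\to0$.*

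*(c) If $D_{(1-\varepsilon)\log p}(C)=0$, then $\beta(\alpha,C)\le\alpha+o(1)$ uniformly in $\alpha$.*

Thus the detection boundary is $D_{\log p}(C)=\log(1/\alpha)$, and one p-value attains it for all alternatives. The level may vanish at any rate, so corrections for testing many pathways are covered.

The networks in Theorem 2 are simple, since all but $m+s$ genes are isolated. When $s\log p=o(n_t)$, their covariance matrices are within a factor $1+o(1)$ of $\mathrm{diag}(C^t,I)$. The loss is therefore caused by the search among $p$ genes, and it occurs in well-conditioned networks too.

## 3 ROC curves for a single edge

Let $R=\{i,j\}$, and let $\mathcal H$ state that the edge is absent from every condition. Let $\tanh z_t$ be its signed partial correlation in condition $t$. We call $z=(z_1,\dots,z_T)$ the profile of the edge. Given an allowance $B$, let $\tau$ be the smallest nonnegative number with $\sum_tn_t(|z_t|-\tau)^+\le B$, and put

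$$\zeta_t=\mathrm{sign}(z_t)\min(|z_t|,\tau),\qquad \Delta(B)=\Big(\sum_tn_t\zeta_t^2\Big)^{1/2}.$$

Let $\Phi$ be the standard normal distribution function and $q_\alpha=\Phi^{-1}(1-\alpha)$.

### 3.1 False edges controlled pair by pair

Within a pathway, any non-edge may join two closely related genes. The relevant curve is then $\alpha\mapsto\beta(\alpha,C)$.

**Theorem 4.** *Assume conditions 1 and 2, and fix $\alpha,\varepsilon\in(0,1)$. With $B=2s\log p$,*

$$\Phi\{\Delta((1+\varepsilon)B)-q_\alpha\}-o(1)\ \le\ \beta(\alpha,C)\ \le\ \Phi\{\Delta((1-\varepsilon)B)-q_\alpha\}+o(1). \tag{2}$$

Integrating over $\alpha$, the area under the minimax curve lies between the two values $\Phi\{\Delta((1\pm\varepsilon)B)/\sqrt2\}$, up to $o(1)$. The test behind the lower bound is tailored to the profile. For $T=1$, it uses only the sign of $z$.

The same arguments give the exact constant of the $s\log p/n$ term for estimation over $\mathcal G_s$.

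**Corollary 1.** *Assume conditions 1 and 2, with $T=1$, $n_1=n$ and $\sqrt n=o(s\log p)$. Fix $0<\varepsilon<1$. Some estimator of $z$ has error at most $(1+\varepsilon)s\log p/n$ with probability tending to one, uniformly over $\mathcal G_s$. Every estimator has error at least $(1-\varepsilon)s\log p/n$ with probability at least $1/2-o(1)$ on some network in $\mathcal G_s$.*

### 3.2 False edges counted over the genome

Simulation studies usually count false edges over all pairs, most of which are far apart. Fix $d\ge2$ and $\xi>1$. Let $\mathcal D$ be the set of networks whose combined graph has degree at most $d$ and whose precision matrices have eigenvalues in $[1/\xi,\xi]$.

Consider rules that declare, in expectation, at most a fraction $\alpha$ of the non-edges of each network in $\mathcal D$. The power of a rule is its smallest probability of declaring an edge with profile $z$, over all such edges of networks in $\mathcal D$. Let $\bar\beta(\alpha,z)$ be the supremum of this power over the rules.

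**Theorem 5.** *Fix $T$ and $\alpha,\varepsilon\in(0,1)$, and let $p\to\infty$. Suppose that $z\neq0$ and, for every $t$, that $\log p=o(n_t)$, $\log n_t=o(\log p)$ and $z_t\to0$. Then $\bar\beta(\alpha,z)$ satisfies the bounds (2) with $B=(d-1)\log p$. For fixed $d$ and $\varepsilon$, the lower bound is attained in time polynomial in $p$.*

### 3.3 Discussion on the roles of $n$, $p$ and $T$

Under the assumptions of either theorem, an edge cannot be detected better than chance in the worst case when $\sum_tn_t|z_t|\le(1-\varepsilon)B$. For equal sample sizes, weak edges and unit diagonals, this sum is approximately $n\sum_t|\omega^t_{i,j}|$. The $\ell_1$ norm penalized by Chun, Zhang and Zhao (2015) therefore decides whether any evidence survives. The $\ell_2$ norm of the clipped profile decides how much.

If $n_t=n$ and the edge has the common magnitude $z_0$ in $T_0$ conditions and is absent from the others, then

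$$\Delta(B)=\sqrt{nT_0}\,\Big(z_0-\frac{B}{nT_0}\Big)^+.$$

Sharing divides the sampling error by $\sqrt{T_0}$ and the effect of outside genes by $T_0$. For the dimensions in their application, $p=17{,}945$, $n=85$ and $T=3$, the allowance of Theorem 4 removes $0.077s$ from a fully shared edge and $0.23s$ from an edge specific to one condition. These figures only indicate scale, because they omit lower-order terms and treat the conditions as independent.

## 4 Conclusion

We have given a measure of graph enrichment and a p-value that accounts for both sampling error and genes outside the pathway. Under conditions 1 and 2, the measure determines the detection boundary for every hypothesis and the ROC curve for a single edge.

Several limitations remain. The bound $s$ must be supplied, and the search is exponential in $s$. Theorem 1 holds for any $T$, but we have not proved optimality when $T$ grows or when $s$ is a power of $p$. We have also assumed independent conditions, which excludes tissues taken from the same subjects.

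## References

Anderson TW. An Introduction to Multivariate Statistical Analysis. 3rd ed. Wiley; 2003.

Berger RL, Boos DD. P values maximized over a confidence set for the nuisance parameter. Journal of the American Statistical Association. 1994; 89:1012–1016.

Bhatia R. Matrix Analysis. Springer; 1997.

Cai TT, Guo Z. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. Annals of Statistics. 2017; 45:615–646.

Chun H, Zhang X, Zhao H. Gene regulation network inference with joint sparse Gaussian graphical models. Journal of Computational and Graphical Statistics. 2015; 24:954–974.

Dai OE, Cullina D, Kiyavash N. Gaussian database alignment and Gaussian planted matching. 2023. arXiv:2307.02459.

Danaher P, Wang P, Witten DM. The joint graphical lasso for inverse covariance estimation across multiple classes. Journal of the Royal Statistical Society B. 2014; 76:373–397.

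Ferrari D, Yang Y. Confidence sets for model selection by F-testing. Statistica Sinica. 2015; 25:1637–1658.

Guo J, Levina E, Michailidis G, Zhu J. Joint estimation of multiple graphical models. Biometrika. 2011; 98:1–15.

Hayashi M. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. IEEE Transactions on Information Theory. 2006; 52:1562–1575.

Jiang Y, Hager WW, Li J. The geometric mean decomposition. Linear Algebra and its Applications. 2005; 396:373–384.

Misra S, Vuffray M, Lokhov AY. Information theoretic optimal learning of Gaussian graphical models. Conference on Learning Theory. 2020.

Neykov M, Lu J, Liu H. Combinatorial inference for graphical models. Annals of Statistics. 2019; 47:795–827.

Reeves G, Xu J, Zadik I. The all-or-nothing phenomenon in sparse linear regression. Conference on Learning Theory. 2019.

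Ren Z, Kang Y, Fan Y, Lv J. Tuning-free heterogeneous inference in massive networks. Journal of the American Statistical Association. 2019; 114:1908–1925.

Ren Z, Sun T, Zhang C-H, Zhou HH. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. Annals of Statistics. 2015; 43:991–1026.

Sula E, Gastpar M. The Gray–Wyner network and Wyner's common information for Gaussian sources. IEEE Transactions on Information Theory. 2022; 68:1369–1384.

Verzelen N. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. Electronic Journal of Statistics. 2012; 6:38–90.

Verzelen N, Villers F. Tests for Gaussian graphical models. Computational Statistics and Data Analysis. 2009; 53:1894–1905.

Wang R, Hu J. Shared information governs multi-view planted matching. 2026. arXiv:2611.32892.

Wyner AD. The common information of two dependent random variables. IEEE Transactions on Information Theory. 1975; 21:163–179.

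## Appendix

For positive definite matrices, let $x(A:B)$ be the ordered vector of log-ratios of $A$ to $B$. We use three facts.

**(F1)** Each entry of $x(A:B)$ increases with $A$ and decreases with $B$ in the positive semidefinite order. This is the Courant–Fischer principle.

**(F2)** $\|x(A:B)-x(\tilde A:B)\|_1\le\|x(A:\tilde A)\|_1$, and likewise when the second argument is changed. This follows by congruence from the Gelfand–Naimark–Lidskii theorem (Bhatia, 1997, Section III.4). That theorem states that, for positive definite $P$ and $Q$, the difference between the ordered log-eigenvalues of $PQ$ and $Q$ is majorized by the log-eigenvalues of $P$.

**(F3)** $\max(|x|,|e^x-1|)\le h(x)+\sqrt{2h(x)}$. Indeed, $x^2\le2h(x)$ for $x\ge0$, and $(1-e^x)^2\le2h(x)$ for $x\le0$.

### Proof of Proposition 1

The hypothesis says that every $C^t$ is block diagonal. If $\tilde C$ has transformed canonical correlations $\tilde z_{t,l}$, then $K(\tilde C,C_0)$ is minimized over $\mathcal H$ at the block diagonal part of $\tilde C$, with value $\sum n_t\log\cosh\tilde z_{t,l}$.

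In canonical coordinates, $C^t$ is the direct sum of an identity and $2\times2$ correlation matrices with eigenvalues $1\pm\tanh z_{t,l}$. Let $J$ change the signs of the coordinates in $R_2$. The entries of $x(JC^tJ:C^t)$ are then $\pm2z_{t,l}$ and zeros. Applying (F2) to both arguments gives

$$\sum_l|z_{t,l}-\tilde z_{t,l}|\le\tfrac12\|x(\tilde C^t:C^t)\|_1, \tag{3}$$

with both lists in decreasing order. Hence $\sum n_t|z_{t,l}-\tilde z_{t,l}|\le2sb$ on $\mathcal N_b(C)$.

Conversely, multiplying the eigenvalues $1\pm\tanh z_{t,l}$ by $e^{\mp\delta}$ lowers $z_{t,l}$ by $\delta$ and uses $n_t\delta/2$ of each bound in (1). So the values $\zeta_{t,l}=\min(z_{t,l},\tau)$ are attained in $\mathcal N_b(C)$. They are clearly optimal if $\tau=0$. If $\tau>0$, convexity gives

$$\sum n_t(\log\cosh\tilde z_{t,l}-\log\cosh\zeta_{t,l})\ge\sum n_t(\tilde z_{t,l}-z_{t,l})\tanh\zeta_{t,l}+2sb\tanh\tau\ge0.\qquad\square$$

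For $m=2$, inequality (3) also holds for signed correlations. If the signs differ, the path with log-ratios $ux$, $0\le u\le1$, passes through zero correlation, and we apply (3) to its two pieces.

### Lemma 1

*Consider a network in $\mathcal G_s(C)$, and a fixed set $S^*$ of $s$ outside genes containing all outside neighbors. The $W^t_{S^*}$ are independent Wishart matrices with $n_t-s$ degrees of freedom and scales $C^t$. The misfit $M(S^*)$ is independent of them and is stochastically at most $M_0$.*

**Proof.** Condition on the outside genes. The genes in $R$ follow a Gaussian regression on $S^*$ with error covariance $C^t$, which gives the Wishart law. Let $Y_t$ be the residual matrix. By rotation invariance, $Q_t=Y_t(W^t_{S^*})^{-1/2}$ is independent of $W^t_{S^*}$. If $\Pi$ projects orthogonally to the data columns in $S^*\cup U$, then

$$\det W^t_{S^*\cup U}/\det W^t_{S^*}=\det(Q_t^\top\Pi Q_t).$$

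This proves the independence, since the Wishart law does not depend on the outside genes.

The ratio has Wilks' distribution (Anderson, 2003, Section 8.4). That is, it is distributed as a product of independent $\mathrm{Beta}(a_k,m/2)$ variables, with $a_k=(n_t-s-k-m+1)/2$ for $k=1,\dots,|U|$. Such a variable is stochastically larger than a $\mathrm{Beta}(a_k,m)$ variable. Its moment of order $-w$, for $0<w<a_k$, is therefore at most

$$\prod_{l=0}^{m-1}\frac{a_k+l}{a_k+l-w}\le(1-w/a_k)^{-m}.$$

Taking $w=\kappa n_t/2\le(1-1/\log p)a_k$ gives $Ee^{\kappa G(U\mid S^*)}\le(\log p)^{mT|U|}$. For $v\ge0$, it follows that

$$\Pr\{M(S^*)>v\}\le e^{-\kappa v}\sum_{u\ge1}\frac{p^u(\log p)^{mTu}e^{-\kappa\lambda u}}{u!}=e^{-\kappa v}(e^{1/\log p}-1)\le\frac{2e^{-\kappa v}}{\log p}.\qquad\square$$

### Proof of Theorem 1

If $C\in\mathcal H$, then $\Lambda\le K(\hat C_{S^*},C)+M(S^*)$. By Lemma 1, this is stochastically at most $K_0+M_0$. $\square$

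### Lemma 2

*Let $N$ and $\varepsilon$ be as in Theorem 2. Suppose that each $V^t-C^t$ is positive semidefinite of rank at most $s$, and that*

$$\sum_t\frac{n_t}2\log\frac{\det V^t}{\det C^t}\le(1-\varepsilon)s\log N.$$

*Let $P_V$ be the law of the data when $R$ has covariances $V^t$ and the outside genes are isolated standard normals. There is a prior on $\mathcal G_s(C)$ under which the law of the data is within $s\varepsilon^{-1/2}N^{-\varepsilon^2/8}$ of $P_V$ in total variation.*

**Proof.** We first construct, for each $t$, a chain

$$V^t=V^t_0\succeq V^t_1\succeq\dots\succeq V^t_s=C^t,\qquad V^t_{k-1}-V^t_k=v^t_k(v^t_k)^\top,$$

in which each step multiplies the determinant by the same factor. This is a form of the geometric mean decomposition (Jiang et al., 2005).

By congruence, assume $V^t=I$, and write $I-C^t=FF^\top$ with $F$ of size $m\times s$. Put $g=(\det C^t)^{1/s}$. The positive definite matrix $I-F^\top F$ has determinant $g^s$, so $u^\top(I-F^\top F)u=g$ for some unit vector $u$. Take $v_1^t=Fu$. Then $\det V_1^t=g$, and $V_1^t-C^t=F(I-uu^\top)F^\top$ is positive semidefinite of rank at most $s-1$. Induction completes the chain.

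Form $s$ disjoint blocks of $N$ outside genes, and draw $j_k$ independently and uniformly from block $k$. Define a law $P_k$ as follows. The outside genes are independent standard normals, and each observation in condition $t$ satisfies

$$X_R=\sum_{l\le k}v^t_lX_{j_l}+e,\qquad e\sim N(0,V_k^t),$$

with $e$ independent of the outside genes. Then $P_0=P_V$, and $P_s$ is a mixture over $\mathcal G_s(C)$.

To compare $P_k$ with $P_{k-1}$, condition on $j_1,\dots,j_{k-1}$, and put $Y=X_R-\sum_{l<k}v^t_lX_{j_l}$. The likelihood ratio is $N^{-1}\sum_jL_j$, where $L_j$ corresponds to $j_k=j$ and depends only on the observations of $Y$ and $X_j$. By symmetry, we may take $j_k$ to be the first gene of its block. For $j\ne1$, the mean of $L_j$ given the observations of $Y$ and $X_1$ is one. Jensen's inequality gives, for $0<\theta<1$,

$$\mathrm{KL}(P_k\|P_{k-1})\le E\log(1+L_1/N)\le\theta^{-1}N^{-\theta}EL_1^\theta .$$

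One observation contributes to $L_1$ the likelihood ratio against independence of a standard bivariate normal pair. Its correlation $\rho_t$ satisfies $1-\rho_t^2=\det V^t_k/\det V^t_{k-1}$. In terms of the standardized sum $Z_1$ and difference $Z_2$ of the pair, the logarithm of this ratio is

$$-\tfrac12\log(1-\rho_t^2)+\tfrac12\rho_t(Z_1^2-Z_2^2).$$

The moment of order $\theta$ of the ratio is thus

$$(1-\rho_t^2)^{-\theta/2}(1-\theta^2\rho_t^2)^{-1/2}\le(1-\rho_t^2)^{-(\theta+\theta^2)/2}.$$

Since the determinant steps are equal, $EL_1^\theta\le N^{(\theta+\theta^2)(1-\varepsilon)}$. With $\theta=\varepsilon/2$, the divergence is at most $(2/\varepsilon)N^{-\varepsilon^2/4}$. Apply Pinsker's inequality, average over $j_1,\dots,j_{k-1}$, and sum over $k$. $\square$

### Proof of Theorem 2

In the notation of Section 2.2, put $V^t=A_t\,\mathrm{diag}(e^{x^+_{t,l}})A_t^\top$. By the definition of $\mathcal N_b(C)$, Lemma 2 applies to both $(V,C)$ and $(V,\tilde C)$. The triangle inequality gives the result. $\square$

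### Lemma 3

*Let $|S|=|S_1|=s$ and $M(S_1)=0$. There is $\tilde C\in\mathcal N_\lambda(\hat C_{S_1})$ such that $K(\tilde C,C_0)\le K(\hat C_S,C_0)+M(S)$ for all $C_0$. If also $M(S)=0$, then $\hat C_S\in\mathcal N_\lambda(\hat C_{S_1})$.*

**Proof.** Let $x_{t,l}$ be the log-ratios of $\hat C_S$ to $\hat C_{S_1}$. By (F1), they are at most the entries of $x(W^t_S:W^t_{S\cup S_1})$. These entries are nonnegative, and at most $s$ of them are positive. Hence at most $s$ of the $x_{t,l}$ are positive for each $t$, and

$$\sum\frac{n_t}2x_{t,l}^+\le G(S_1\setminus S\mid S)\le s\lambda+M(S).$$

Exchanging $S$ and $S_1$, at most $s$ are negative for each $t$, and $\sum(n_t/2)x_{t,l}^-\le s\lambda$. This proves the last assertion.

In general, shrink the positive log-ratios toward zero until (1) holds with $b=\lambda$, and call the result $\tilde C$. Since $\tilde C^t\preceq\hat C^t_S$, the trace terms of $K(\cdot,C_0)$ do not increase. The log-determinant terms increase by at most $M(S)$. $\square$

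### Proof of Theorem 3

**Part (a).** By Lemma 1, $M(S^*)=0$ with probability tending to one. On this event, Lemma 3 gives $\Lambda\ge D_\lambda(\hat C_{S^*})$.

We next replace $\hat C_{S^*}$ by $C$. Let $\eta_t=\|x(\hat C^t_{S^*}:C^t)\|_\infty$. Its law does not depend on the network, and $\eta_t=O_p(n_t^{-1/2})$.

Take any $\tilde C\in\mathcal N_\lambda(\hat C_{S^*})$. By (F1), its log-ratios to $C$ and to $\hat C_{S^*}$ differ by at most $\eta_t$. Soft-thresholding its log-ratios to $C$ at $\eta_t$ therefore produces $C_*\in\mathcal N_\lambda(C)$ with

$$e^{-\eta_t}\tilde C^t\preceq C_*^t\preceq e^{\eta_t}\tilde C^t.$$

In particular, the log-ratios of $C_*$ and of $\tilde C$ to any $C_0$ differ by at most $\eta_t$.

Put $\gamma=\varepsilon/3$. For $|\delta|\le\eta\le\gamma/8$, (F3) gives

$$h(x+\delta)=e^\delta h(x)+(e^\delta-1)x+h(\delta)\le(1+\gamma)h(x)+5\eta^2/\gamma .$$

Summing and taking infima, we obtain $D_\lambda(C)\le(1+\gamma)\Lambda+O_p(1)$.

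It remains to bound $\bar F$. For a standard Wishart matrix $W$ with $2a$ degrees of freedom and $0<\theta<1$, integration of the density gives

$$E\exp\Big\{\theta a\Big(\mathrm{tr}\frac W{2a}-\log\det\frac W{2a}-m\Big)\Big\}=\frac{(a/e)^{\theta am}\,\Gamma_m((1-\theta)a)}{(1-\theta)^{(1-\theta)am}\,\Gamma_m(a)},$$

where $\Gamma_m$ is the multivariate gamma function. By Stirling's formula, this tends to $(1-\theta)^{-m(m+1)/4}$ as $a\to\infty$. Since $n_t/(n_t-s)\to1$ and $\kappa\to1$, we have $Ee^{\theta(K_0+M_0)}=O(1)$ for every fixed $\theta<1$.

Taking $\theta=1/(1+\gamma)$ yields

$$-\log\hat P\ge(1+\gamma)^{-2}D_\lambda(C)-O_p(1).$$

Eventually $D_\lambda(C)\ge D_{(1+\varepsilon)\log p}(C)$. Since $(1+\gamma)^2<1+\varepsilon$, part (a) follows.

**Parts (b) and (c).** Take $\tilde C\in\mathcal N_{(1-\varepsilon)\log p}(C)$ and $C_0\in\mathcal H$. As $\log N\sim\log p$ and $s=p^{o(1)}$, Theorem 2 with $\varepsilon/2$ gives two priors whose data laws are $o(1)$ apart.

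In any network of $\mathcal G_s(\tilde C)$, replace the error covariance $\tilde C$ by $C_0$, keeping the regression coefficients and the law of the outside genes. The result is a null network. The likelihood ratio between the two networks is that of Gaussian samples with covariances $\tilde C$ and $C_0$. If $\beta_{\rm NP}$ denotes the Neyman–Pearson power for those samples, then

$$\beta(\alpha,C)\le\beta_{\rm NP}(\alpha,\tilde C,C_0)+o(1). \tag{4}$$

Part (c) follows by Pinsker's inequality.

Let $x_{t,l}$ now be the log-ratios of $\tilde C$ to $C_0$, and put $K=K(\tilde C,C_0)$. Under $\tilde C$, the log likelihood ratio is distributed as

$$\ell=K+\tfrac12\sum_{t,l}(e^{x_{t,l}}-1)(\chi^2_{t,l}-n_t), \tag{5}$$

with independent chi-squared variables on $n_t$ degrees of freedom. By (F3), its variance is at most $4K+4K^2/\min_tn_t$.

In part (b), we can choose $K\le(1-\varepsilon/2)\log(1/\alpha)$. With $u=(1-\varepsilon/4)\log(1/\alpha)$, Chebyshev's inequality gives $\beta_{\rm NP}\le\alpha e^u+\Pr(\ell>u)\to0$. $\square$

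### Proof of Theorem 4

**Upper bound.** Take $\zeta$ and $\Delta$ for the allowance $(1-\varepsilon)B$. The bound is trivial along subsequences on which $\Delta\to\infty$, so assume $\Delta\to\Delta_0<\infty$. Proposition 1 provides $\tilde C$ and $C_0$ in (4) with

$$K=\sum_tn_t\log\cosh\zeta_t\to\Delta_0^2/2.$$

All their log-ratios are then $O(n_t^{-1/2})$. By (5) and its analogue under $C_0$, the log likelihood ratio converges to $N(\pm\Delta_0^2/2,\Delta_0^2)$ under the two laws. Thus $\beta_{\rm NP}\to\Phi(\Delta_0-q_\alpha)$.

**Lower bound.** Let $\hat z^t_S$ be the transformed correlation of $W^t_S$. With $\nu=n_t-s$, the Bartlett decomposition gives

$$\sinh\hat z^t_{S^*}=(\chi_\nu\sinh z_t+Z)/\chi_{\nu-1},$$

where the two chi variables and the standard normal $Z$ are independent. Therefore $\delta=\hat z^t_{S^*}-z_t$ satisfies

$$\sinh\delta+(\cosh\delta-1)\tanh z_t=\Big(\frac{\chi_\nu}{\chi_{\nu-1}}-1\Big)\tanh z_t+\frac{Z}{\chi_{\nu-1}\cosh z_t}.$$

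The left side increases in $\delta$ and equals $\delta+O(\delta^2)$ near zero, uniformly in $z_t$. Since $\tanh^2+\cosh^{-2}=1$, it follows that

$$\sqrt{n_t}\,(\hat z^t_{S^*}-z_t)\Rightarrow N(0,1)\quad\text{uniformly in }z_t. \tag{6}$$

Now take $\tau$, $\zeta$ and $\Delta$ for the allowance $2s\lambda$, which is eventually at most $(1+\varepsilon)B$. If $\tau=0$, reject at random with probability $\alpha$. Otherwise, let $c$ be the upper $(\alpha-2/\log p)$ quantile of $\sum_tn_t\zeta_t\hat z^t_{S^*}$ when $z=0$. This law is known, and $c=\Delta(q_\alpha+o(1))$ by (6).

Reject if $\sum_tn_t\zeta_t\hat z^t_S>c$ for every $S$ with $M(S)=0$. By Lemma 1, this test has level $\alpha$.

Suppose that $M(S^*)=0$. For every $S$ with $M(S)=0$, Lemma 3 and (3) give $\sum_tn_t|\hat z^t_S-\hat z^t_{S^*}|\le2s\lambda$. We also have $|\zeta_t|\le\tau$ and $\sum_tn_t\zeta_tz_t=\Delta^2+2s\lambda\tau$. Hence

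$$\sum_tn_t\zeta_t\hat z^t_S\ge\Delta^2+\sum_tn_t\zeta_t(\hat z^t_{S^*}-z_t).$$

By (6), the power is at least $\Phi(\Delta-q_\alpha)-o(1)$. $\square$

### Proof of Corollary 1

By Lemma 3 and (3), the values $\hat z_S$ with $M(S)=0$ span an interval of length at most $2s\lambda/n$. With probability tending to one, this interval contains $\hat z_{S^*}$. By (6), its midpoint has error at most $s\lambda/n+O_p(n^{-1/2})$.

Conversely, the construction in Proposition 1 and Theorem 2 give two values of $z$, at distance $2(1-\varepsilon)s\log p/n$, whose mixture laws are $o(1)$ apart. No estimate is closer than half this distance to both. $\square$

### Proof of Theorem 5

**Upper bound.** Take $\zeta$ for the allowance $(1-\varepsilon)B$. Let $C^t$ have equal diagonal entries and transformed correlation $z_t$. Multiply its smaller eigenvalue by $e^{2|z_t-\zeta_t|}$ to obtain $V^t$, whose transformed correlation is $\zeta_t$. Rescale both matrices so that $V^t$ has unit diagonal.

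Lemma 2 applies with $s=d-1$ and $\varepsilon/2$. Its networks have at most $d+1$ genes that are not isolated, and their covariances tend to the identity because $z\to0$. They eventually belong to $\mathcal D$.

When all precision matrices are the identity, any rule under consideration declares some pair with probability at most $\alpha$. Take that pair as $R$. The power of the rule is then at most $\beta_{\rm NP}(\alpha,V,I)+o(1)$. Since $K(V,I)=\sum_tn_t\log\cosh\zeta_t$, we conclude as in Theorem 4.

**Lower bound.** Put $\lambda_1=(1+\varepsilon)\log p$ and $k=\lceil8d/\varepsilon\rceil+2d$. For each pair $R=\{i,j\}$, let $\hat S$ minimize

$$\sum_t\frac{n_t}2\log\det W^t_S+\lambda_1|S|\qquad\text{over }|S|\le k.$$

This takes polynomial time. Let $S^*$ now be the exact set of outside neighbors, so that $|S^*|\le2d$. The bounds on random quantities in Steps 2–4 hold with probability tending to one, uniformly over pairs and networks.

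*Step 1: a tail bound.* Distances refer to the combined graph. The series $(\Omega^t)^{-1}=\xi^{-1}\sum_{a\ge0}(I-\Omega^t/\xi)^a$ bounds the covariance at distance $r$ by $\xi(1-\xi^{-2})^r$. Take $r=\lceil\xi^2\log\max_tn_t\rceil$, so that this is at most $\xi/n_t$.

Let $G_Y(U\mid S)$ be the gain with response set $Y$, for sets of bounded size. For every fixed $\theta<1$, we claim that

$$\Pr\{G_Y(U\mid S)>u\}=O(e^{-\theta u}) \tag{7}$$

in each of two cases:

(i) $X_Y$ and $X_U$ are independent given $X_S$.

(ii) $Y\cup S\cup U$ splits into two parts more than $r$ apart, one containing $Y$ and the other containing $U$.

Case (i) follows from the beta moments in Lemma 1. In case (ii), making the two parts independent gives case (i). The likelihood ratio of the true law of these genes to the decoupled law has bounded moments of each fixed order, because the eigenvalues are bounded and the cross-covariances are $O(1/n_t)$. Hölder's inequality then gives (7).

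*Step 2: the selected set is small and near.* By (i) and a union bound, $G(U\mid S^*)\le(1+\varepsilon/2)|U|\log p$ for all $|U|\le k$. Comparing $\hat S$ with $S^*$ gives

$$\lambda_1|\hat S|\le2d\lambda_1+(1+\varepsilon/2)|\hat S|\log p.$$

Thus $|\hat S|\le8d/\varepsilon$. Any subset of $S^*$ can therefore be added within the size limit, and optimality implies

$$G(U\mid\hat S)\le\lambda_1|U|\quad\text{for all }U\subseteq S^*\setminus\hat S. \tag{8}$$

Let $\mathcal B$ be the set of genes within distance $kr$ of $R$. It has $p^{o(1)}$ elements. Let $S_0\subseteq\mathcal B$ consist of the genes of $\hat S$ that can be reached from $R$ through $\hat S$ by steps of length at most $r$, and put $U=\hat S\setminus S_0$. Optimality gives $G(U\mid S_0)\ge\lambda_1|U|$. There are $p^{|U|+o(1)}$ possible pairs $(S_0,U)$ for each size of $U$, so (ii) rules out $U\ne\emptyset$. Hence $\hat S\subseteq\mathcal B$. By another union bound, all gains of type (i) or (ii) within $\mathcal B$ are $o(\log p)$.

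*Step 3: the effect of adding genes.* Write $\|w\|_n=\sum_tn_t|w_t|$. By (3), passing from $S$ to $S\cup U$ changes $\hat z_S$ by at most $G(U\mid S)$ in this norm. We claim that the change is $o(\log p)$ if

$$G(U\mid S)=O(\log p),\qquad G_{\{i\}}(U\mid S\cup\{j\})=o(\log p),\qquad \hat z_S=o(1). \tag{9}$$

In condition $t$, scale $W^t_S$ to have unit diagonal and correlation $\hat\rho=o(1)$. Let $Z=W^t_S-W^t_{S\cup U}\succeq0$ on that scale, and put $a=\log p/n_t=o(1)$. The first assumption gives $Z=O(a)$.

For $w=(1,-\hat\rho)^\top$, the quantity $w^\top Zw$ is at most the decrease in the residual sum of squares of gene $i$ when $U$ is added to $S\cup\{j\}$. By the second assumption it is $o(a)$. Hence $Z_{ii}=o(a)$ and $|Z_{ij}|\le(Z_{ii}Z_{jj})^{1/2}=o(a)$. The new correlation is

$$\frac{\hat\rho-Z_{ij}}{\sqrt{(1-Z_{ii})(1-Z_{jj})}}=\hat\rho+o(a),$$

which proves the claim.

*Step 4: comparison with $S^*$.* Suppose that $R$ is a non-edge or has profile $z$. Let $S_1$ be $\hat S$ together with the outside neighbors of $i$, and let $S_2=\hat S\cup S^*$.

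By (i), $\|\hat z_{S_2}-\hat z_{S^*}\|_n=o(\log p)$. Together with (6) and (8), this shows that $\hat z$ is $o(1)$ on all these sets. By (i) and (8), assumption (9) holds for the passage from $S_1$ to $S_2$. Consequently, $\|\hat z_{S_1}-\hat z_{S^*}\|_n=o(\log p)$.

If $R$ is an edge, then $i$ has at most $d-1$ outside neighbors, and (8) gives

$$\|\hat z_{\hat S}-\hat z_{S^*}\|_n\le(1+\varepsilon)B+o(\log p). \tag{10}$$

If $i$ and $j$ are more than $(2k+1)r$ apart, then (ii) gives (9), with $i$ and $j$ exchanged, for the passage from $\hat S$ to $S_1$. In that case

$$\|\hat z_{\hat S}-\hat z_{S^*}\|_n=o(\log p). \tag{11}$$

*Step 5: the rule.* Take $\tau$, $\zeta$ and $\Delta$ for the allowance $(1+3\varepsilon)B$, and fix $q>q_\alpha$. If $\tau=0$, declare each pair at random with probability $\alpha$. Otherwise, declare $R$ when

$$\sum_tn_t\zeta_t\hat z^t_{\hat S}>q\Delta+\varepsilon\tau\log p .$$

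All but a fraction $p^{-1+o(1)}$ of the non-edges are far enough apart for (11). By (6), the expected fraction of non-edges declared is at most $1-\Phi(q)+o(1)$, which is eventually below $\alpha$.

For an edge with profile $z$, we have $\sum_tn_t\zeta_tz_t=\Delta^2+(1+3\varepsilon)B\tau$. Since $B\ge\log p$, (6) and (10) show that it is declared with probability at least $\Phi(\Delta-q)-o(1)$. Let $q\downarrow q_\alpha$ and replace $\varepsilon$ by $\varepsilon/3$. $\square$
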